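# From partition probabilities to the NGG process: the optimal exponent of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far a proper species sampling process can be from a normalized generalized gamma (NGG) process when the two have the same nonatomic base measure and the same partition probabilities for samples of size $n$. Distance is the expected total variation norm under the best coupling, and the NGG process has discount $0<\sigma<1$ and positive tilting parameter. For $\sigma\ne1/3$, the largest possible distance is of exact order $n^{-\gamma}$, where $\gamma=\min\{1,\,2/(1+3\sigma),\,2(1-\sigma)\}$. At $\sigma=1/3$ the same holds up to a factor $(\log n)^{3/2}$. The lower bound is attained, in order, by processes with finitely many atoms. The upper bound tolerates an exponentially small error in the partition probabilities.

**Keywords:** Bayesian nonparametrics, exchangeable partition probability function, normalized generalized gamma process, finite dimensional approximation, truncated moment problem.

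## 1 Introduction

The purpose of this work is to measure how much of a normalized generalized gamma (NGG) process is determined by its exchangeable partition probability function (eppf) at a given sample size. The question comes from Argiento, Bianchini and Guglielmi (2016), who justify their finite dimensional $\varepsilon$-NGG prior in two steps. They first prove that its eppf converges to the NGG eppf. They then deduce convergence of the processes, by comparing the weights with the block frequencies of a sample of size $n$ and interchanging two limits. The second step uses only the species sampling structure. We ask for the best error bound that such a step can give.

Block frequencies cannot give an $\ell^1$ error below the order $n^{-\min\{1/2,1-\sigma\}}$. The largest frequency fluctuates on the scale $n^{-1/2}$, and only about $n^\sigma$ atoms are observed. However, the law of a partition contains much more information than one realization of it.

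The qualitative correspondence between partition laws and laws of weights is due to Kingman (1978). Quantitative work on finite approximations mostly goes in the opposite direction to ours, from a construction of the weights to the law of the sample; see Ishwaran and James (2001), Campbell et al. (2019) and Nguyen et al. (2020). Arbel and Prünster (2017) use moments of the total mass to select a truncation level. Catalano and Lavenant (2024) study distances between laws of random probability measures.

The closest results that we know concern mixtures of binomial and multinomial distributions. The law of $n$ tosses of a random coin determines the law of its bias within Wasserstein distance of order $1/n$, and this is optimal (Rabani et al., 2014; Li et al., 2015; Tian et al., 2017). The last two papers also treat higher dimensions. Their bounds deteriorate with the dimension and give no rate for infinitely many unlabelled weights. Moreover, their lower bounds are free to choose both laws, whereas one of ours is prescribed.

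We consider an NGG process with $0<\sigma<1$ and positive tilting parameter. We compare it with all proper species sampling processes having the same nonatomic base measure and the same eppf at sample size $n$. We show that the largest coupling distance in total variation is of order $n^{-\gamma}$, where

$$
\gamma=\min\Big\{1,\frac{2}{1+3\sigma},2(1-\sigma)\Big\}=
\begin{cases}
1, & 0<\sigma\le 1/3,\\
2/(1+3\sigma), & 1/3\le\sigma\le 2/3,\\
2(1-\sigma), & 2/3\le\sigma<1.
\end{cases}\tag{1}
$$

The bounds match up to constants, except at $\sigma=1/3$, where they differ by a factor $(\log n)^{3/2}$. In the three regimes the obstruction comes from weights of order $1$, $n^{-2/(1+3\sigma)}$ and $n^{-2}$, respectively. For every $\sigma$, the exponent is strictly larger than that of the block frequencies.

Several classical ideas enter the proofs. The lower bounds use Gaussian quadrature, the latent variable of James et al. (2009), and a comparison of dimension with metric entropy in the spirit of Lorentz (1966). The upper bound uses band-limited smoothing, as in Yudin (1976), and bias reduction by repeated smoothing, as in Stuetzle and Mittal (1979). It also conditions on an event of probability $t$ through a polynomial of degree about $t^{-1/2}$, which is the polynomial counterpart of amplitude amplification (Brassard et al., 2002).

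Section 2 fixes notation. Section 3 constructs three processes with the NGG eppf, one for each term of (1). Section 4 proves the upper bound and states the main result. Section 5 discusses its scope, and the Appendix contains two technical proofs.

## 2 Species sampling processes and polynomials

Fix $0<\sigma<1$, $\kappa>0$ and a nonatomic probability $P_0$ on a Euclidean space. Let $J=(J_j)$ be the ranked points of a Poisson process with intensity

$$\rho(s)=c_0s^{-1-\sigma}e^{-s},\qquad c_0=\kappa/\Gamma(1-\sigma).$$

Put $T=\sum_jJ_j$ and $w=J/T$, and denote the law of $w$ by $Q$. The NGG process is $P=\sum_jw_j\delta_{\tau_j}$, with the $\tau_j$ iid from $P_0$ and independent of $w$. Any positive tilting parameter reduces to this case by scaling.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(\sigma,\kappa)$ and on auxiliary parameters fixed in terms of them. We always take $n$ large. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in the other variables.

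Let $\nabla$ be the set of nonincreasing nonnegative sequences with sum one. A *proper species sampling process* $P'$ is defined like $P$, with the same $P_0$, from weights $w'$ having an arbitrary law $Q'$ on $\nabla$. We define

$$\mathcal W(P,P')=\inf\mathbb E\|P-P'\|,$$

where the infimum is over couplings and $\|P-P'\|$ is the total mass of $|P-P'|$. With $N_w(x)=\#\{j:w_j>x\}$, we have

$$\mathcal W(P,P')=\inf\mathbb E\|w-w'\|_1=\inf\mathbb E\int_0^1|N_w(x)-N_{w'}(x)|\,dx.\tag{2}$$

Indeed, for arbitrary nonnegative sequences, $\sum_j|y_j-z_j|=\int\sum_j|\mathbb I(y_j>x)-\mathbb I(z_j>x)|\,dx\ge\int|N_y-N_z|$. Equality holds for ranked sequences, and we can give equally ranked weights the same location. All our lower bounds use the following consequence of (2), where dist is the $\ell^1$ distance:

$$Q'(A)\ge c,\quad Q\{\operatorname{dist}(w,A)<t\}\le c/2\quad\Longrightarrow\quad\mathcal W(P,P')\ge ct/2.\tag{3}$$

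For positive integers $n_1,\dots,n_k$, set

$$M_{n_1,\dots,n_k}(w)=\sum_{i_1,\dots,i_k\text{ distinct}}w_{i_1}^{n_1}\cdots w_{i_k}^{n_k}.$$

The eppf of $P'$ is $\mathbb EM_{n_1,\dots,n_k}(w')$; see Pitman (2006). We denote by $\delta_n(P')$ the sum, over all partitions of $\{1,\dots,n\}$, of the absolute differences between the eppfs of $P$ and $P'$.

Let $\mathcal P_d$ be the span of the constants and of the $M_{n_1,\dots,n_k}$ with $\sum n_i\le d$. These are the symmetric polynomials of degree at most $d$. They are functions of the first $d$ power sums, and $\mathcal P_d\mathcal P_{d'}\subset\mathcal P_{d+d'}$. Multiplying by powers of $\sum w_j=1$, we can write each $F\in\mathcal P_n$ as a symmetric homogeneous polynomial $F^h$ of degree $n$. Hence $\delta_n(P')=0$ if and only if $Q$ and $Q'$ agree on $\mathcal P_n$.

We need some facts about the Poisson–Dirichlet law $\mathrm{PD}(\sigma,\theta)$, $\theta>0$ (Pitman and Yor, 1997). It is the law of the normalized jumps of a $\sigma$-stable subordinator after a change of measure proportional to $T^{-\theta}$. Its weights in size-biased order are $\tilde w_j=R_{j-1}V_j$, where $R_j=\prod_{i\le j}(1-V_i)$ and the $V_j\sim\mathrm{Beta}(1-\sigma,\theta+j\sigma)$ are independent.

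The law $Q$ arises in the same way from a change of measure proportional to $e^{-T}$. Since $T^\theta e^{-T}$ is bounded,

$$Q\le C_\theta\,\mathrm{PD}(\sigma,\theta)\qquad\text{for every }\theta>0.\tag{4}$$

Under $\mathrm{PD}(\sigma,\theta)$, we have $\mathbb E(1-V_j)^s=1-s(1-\sigma)/(j\sigma)+O(j^{-2})$. Thus, for fixed $s$,

$$\mathbb ER_j^s\asymp j^{-s(1-\sigma)/\sigma}\quad(s>-\theta),\qquad\mathbb E\tilde w_j^s\lesssim j^{-s/\sigma}\quad(s>0).\tag{5}$$

The density of $(\tilde w_1,\tilde w_2)$ shows that the first two factorial moment densities of the weights are constant multiples of

$$y^{-1-\sigma}(1-y)_+^{\theta+\sigma-1}\qquad\text{and}\qquad(yz)^{-1-\sigma}(1-y-z)_+^{\theta+2\sigma-1}.\tag{6}$$

By (4), the corresponding densities under $Q$ are at most $Cy^{-1-\sigma}$ and $C(yz)^{-1-\sigma}$.

Finally, for $d\ge2$, let $\Phi_d$ be the Fejér polynomial of degree $d-1$, defined by $\Phi_d(\sin^2\vartheta)=(\sin d\vartheta/(d\sin\vartheta))^2$. On $[0,1]$,

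$$0\le\Phi_d(y)\le\min\{1,(d^2y)^{-1}\},\qquad1-\Phi_d(y)\asymp\min\{1,d^2y\}.\tag{7}$$

For the second relation, use $1-\Phi_d=2d^{-2}\sum_{0\le i,j<d}\sin^2((i-j)\vartheta)$ when $0\le\vartheta\le\pi/(2d)$, and $\Phi_d\le1/2$ when $\pi/(2d)\le\vartheta\le\pi/2$.

## 3 Processes with the NGG partition probabilities

The first construction modifies one large weight.

**Proposition 1.** *There is a proper species sampling process $P'$ with $\delta_n(P')=0$ and $\mathcal W(P,P')\ge c/n$.*

*Proof.* With positive probability, exactly one jump $x$ lies in $[1/3,2]$ and the other jumps have sum $T_0\in[1,2]$. Given this event and the other jumps, $y=x/(T_0+x)$ has a density bounded below on $[1/4,1/2]$. Hence $Q\ge cQ_1$, where $Q_1$ is the law of the ranking of $(y,(1-y)v)$, with $y$ uniform on $[1/4,1/2]$ and independent of a random $v\in\nabla$.

Define $Q_1'$ by replacing the uniform law with its $n$-point Gaussian quadrature rule, and set $Q'=Q-cQ_1+cQ_1'$. For fixed $v$, an element of $\mathcal P_n$ is a polynomial of degree at most $n$ in $y$. Therefore $\delta_n(P')=0$.

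Let $A$ be the set of sequences having a quadrature node as an entry. Then $Q'(A)\ge c$. By (4) and (6), $Q\{\operatorname{dist}(w,A)<\delta/n\}\le C\delta$. Take $\delta$ small and apply (3). □

The second construction applies quadrature to the Lévy intensity, conditionally on the latent variable $U=\Gamma_n/T$. Here $\Gamma_n\sim\mathrm{gamma}(n,1)$ is independent of $T$.

**Proposition 2.** *There is a proper species sampling process $P'$ with $\delta_n(P')=0$ and $\mathcal W(P,P')\ge cn^{-2(1-\sigma)}$.*

*Proof.* Let $\mathbb E_u$ refer to a Poisson process with intensity $e^{-us}\rho(s)$, and put $\psi(u)=\kappa((1+u)^\sigma-1)/\sigma$. The gamma integral gives

$$\int F\,dQ=\int_0^\infty\frac{u^{n-1}e^{-\psi(u)}}{\Gamma(n)}\,\mathbb E_u[T^nF(J/T)]\,du.\tag{8}$$

For $F=1$, the integrand is the density of $U$. Let $x_l,\lambda_l$ be the nodes and weights of the $n$-point Gauss–Laguerre rule for $x^{-\sigma}e^{-x}dx$. The finite measure

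$$\rho_u'=c_0(1+u)^\sigma\sum_{l=1}^n\frac{\lambda_l}{x_l}\,\delta_{x_l/(1+u)}$$

has the same moments of orders $1,\dots,n$ as $e^{-us}\rho(s)ds$.

Define $Q'$ by (8), replacing $\mathbb E_u$ with the expectation $\mathbb E_u'$ for intensity $\rho_u'$. The empty configuration contributes zero. For a Poisson process, the mean of $M_{n_1,\dots,n_k}(J)$ is the product of the moments of orders $n_1,\dots,n_k$ of the intensity. Since $T^nF(J/T)=F^h(J)$, the measure $Q'$ agrees with $Q$ on $\mathcal P_n$. In particular, it is a probability.

We now bound the number $N'$ of atoms. Let $L$ be the Laguerre polynomial with zeros $x_l$, so that $L(x)/L(0)={}_1F_1(-n;1-\sigma;x)$. The polynomial $(1-L(x)/L(0))/x$ equals $1/x$ at the nodes and is integrated exactly by the rule. Termwise integration and the Chu–Vandermonde identity give the total mass

$$|\rho_u'|=\frac\kappa\sigma(1+u)^\sigma\Big(\frac{n!}{(1-\sigma)_n}-1\Big)\lesssim n^\sigma(1+u)^\sigma.$$

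By the Mecke formula and the equality of moments,

$$
\begin{aligned}
\mathbb E_u'[T^nN']&=|\rho_u'|\,\mathbb E_uT^n+\int\mathbb E_u[(T+s)^n-T^n]\,e^{-us}\rho(s)\,ds\\
&=|\rho_u'|\,\mathbb E_uT^n+\mathbb E_u\Big[T^n\sum_j\{1-(1-J_j/T)^n\}\Big].
\end{aligned}
$$

Thus $\mathbb EN'=\mathbb E|\rho_U'|+\mathbb E\sum_j\{1-(1-w_j)^n\}$. The last term is $O(n^\sigma)$ by (4) and (6). Also, $\mathbb EU^\sigma\le n^\sigma\mathbb ET^{-\sigma}$, and $\mathbb ET^{-\sigma}=\int u^{\sigma-1}e^{-\psi(u)}du/\Gamma(\sigma)$ is finite. Hence $N'\le m=\lceil Cn^{2\sigma}\rceil$ with probability at least $3/4$.

Under $Q$, the law of large numbers for the Poisson process shows that $j^{1/\sigma}w_j$ has an a.s. positive limit. So $\sum_{j>m}w_j\ge cm^{1-1/\sigma}$ with probability at least $3/4$. Apply (3) to the set of sequences with at most $m$ positive entries. □

The intermediate regime requires moving many weights jointly. For the rest of this section, put

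$$k=\lceil n^{2\sigma/(1+3\sigma)}\rceil,\qquad r=\lceil k^{(1-\sigma)/(2\sigma)}\rceil,\qquad a=\frac1{kr^2}.$$

Then $a\asymp k^{-1/\sigma}\asymp n^{-2/(1+3\sigma)}$ and $n/r\lesssim k^2$.

Let $\varphi$ be the probability density on $\mathbb R/\pi\mathbb Z$ proportional to $\cos^2\vartheta\,\Phi_r(\sin^2\vartheta)^2$. The normalizing factor is of order $r$. Let $\nu$ be the law of $k^{-1}\sin^2\vartheta$ when $\vartheta\sim\varphi$. By (7) and a change of variable, the density of $\nu$ on $(0,1/k)$ is at most

$$Ca^{-1}\min\{(x/a)^{-1/2},(x/a)^{-5/2}\}\le Ca^\sigma x^{-1-\sigma}.$$

Consequently $\nu$ has mean $O(a)$, and $c_1k\,\nu(dx)\le\rho(x)dx$ for some $c_1\in(0,1/2)$. Since $\Phi_r\ge4/\pi^2$ on $[0,r^{-2}]$, we also have $\nu([a/4,a])\ge c_2>0$. Set $m=\lceil c_1c_2k/4\rceil$.

**Lemma 1.** *Fix a positive integer $q$. For each integer $K\in[c_1k/2,k]$, there are a probability $\nu_K$ on $[0,1/k]^K$ and a set $\mathcal Z_K\subset[a/4,a]^m$ with at most $e^{Ck}$ elements, such that:*

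1. *$\nu_K$ and $\nu^{\otimes K}$ agree on symmetric polynomials of degree at most $qn$;*
2. *with $\nu_K$-probability at least $1/2$, we have $\sum x_i\le Cka$ and some $m$ coordinates form an element of $\mathcal Z_K$.*

*Proof.* Let $E$ be the event that $\sum x_i\le Cka$ and at least $m$ coordinates lie in $[a/4,a]$. For $C$ large, the Markov and Chebyshev inequalities give $\nu^{\otimes K}(E)\ge1/2$.

For a bounded Borel function $G$ and $y\in[-\pi/(2r),\pi/(2r))^K$, define

$$\mathcal LG(y)=\sum_{j\in\{0,\dots,r-1\}^K}G\Big(\big(k^{-1}\sin^2(y_i+\pi j_i/r)\big)_{i\le K}\Big)\prod_{i\le K}\varphi(y_i+\pi j_i/r).$$

Then $\int G\,d\nu^{\otimes K}=\int\mathcal LG(y)\,dy$.

The function $\varphi(\vartheta)\sin^{2d}\vartheta$ is a combination of the $\cos(2l\vartheta)$ with $l\le d+2r-1$. Summation over the $r$ shifts keeps only the terms with $r\mid l$. The result is a polynomial in $\cos(2r\vartheta)$ of degree at most $d/r+2$.

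Therefore $\mathcal L$ maps symmetric polynomials of degree at most $qn$ into symmetric polynomials in $(\cos2ry_i)_{i\le K}$ of degree at most $qn/r+2K\le Ck^2$. The latter space has dimension at most $e^{Ck}$, because an integer $j$ has at most $\exp(\pi\sqrt{2j/3})$ partitions.

Richter's (1957) theorem states that the integrals of $D$ integrable functions against a positive measure can be reproduced by a positive measure with at most $D$ atoms. Apply it to a basis of this space together with $\mathcal L\mathbb I_E$. We obtain a measure $\lambda$ with at most $e^{Ck}$ atoms. Define $\nu_K$ by $\int G\,d\nu_K=\int\mathcal LG\,d\lambda$. Point 1 holds, and $\nu_K(E)\ge1/2$.

If $j_i\ne0$, then $\sin(y_i+\pi j_i/r)\ge\sin(\pi/(2r))>1/r$, so the $i$-th coordinate exceeds $a$. Thus every coordinate in $[a/4,a]$ equals $k^{-1}\sin^2y_i$. Any $m$ such coordinates are determined by an atom of $\lambda$ and a subset of $\{1,\dots,K\}$. This proves point 2. □

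**Proposition 3.** *There is a proper species sampling process $P'$ with $\delta_n(P')=0$ and $\mathcal W(P,P')\ge cn^{-2/(1+3\sigma)}$.*

*Proof.* Write $J$ as the superposition of independent Poisson processes with intensities $\rho-c_1k\nu$ and $c_1k\nu$. Let $T_0$ be the sum of the points of the first. The second consists of a Poisson number $K$ of iid points $x_i$ from $\nu$.

The event $B=\{1\le T_0\le2,\ c_1k/2\le K\le k\}$ has probability bounded below. Indeed, the first condition holds whenever $J_1>1$ and $T\le2$, and the second has probability tending to one. On $B$, we have $s=\sum x_i/T_0\in[0,1]$.

Since $ka$ decays as a power of $n$, we can fix an even $q$ such that $n(ka)^q\to0$. Define

$$Q_1(\cdot)=\mathbb E\big[\mathbb I_B\,(1-s^q)^n\,\mathbb I(w\in\cdot)\big]\le Q(\cdot).$$

Define $Q_1'$ in the same way, but drawing $(x_1,\dots,x_K)$ from $\nu_K$ on $B$. For $F\in\mathcal P_n$,

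$$F(w)(1-s^q)^n=F^h(J)\,T_0^{-n}\Big(\sum_{j=0}^{q-1}(-s)^j\Big)^n.$$

Given $K$ and the first process, this is a symmetric polynomial in the $x_i$ of degree at most $qn$. By Lemma 1, $Q'=Q-Q_1+Q_1'$ is a probability agreeing with $Q$ on $\mathcal P_n$.

Put $\mathcal Z=\bigcup_K\mathcal Z_K$. Let $A$ consist of the sequences that contain, at distinct indices, the entries of $z/t$ for some $z\in\mathcal Z$ and $t\in[1,3]$. Point 2 of Lemma 1 and the choice of $q$ give $Q'(A)\ge Q_1'(A)\ge c_3>0$.

Choose $\Lambda\ge1$ with $\mathbb P(T\notin[1/\Lambda,\Lambda])\le c_3/4$. For $0<\delta<1/(48\Lambda^2)$, take a grid of mesh $\delta/m$ in $[1/(3\Lambda),\Lambda]$. Suppose that $T\in[1/\Lambda,\Lambda]$ and $\operatorname{dist}(w,A)<\delta a$. Rounding $T/t$ to a grid point $\xi$, we find $z\in\mathcal Z$ and distinct indices with

$$\sum_{l\le m}|J_{i_l}-\xi z_l|\le2\Lambda\delta a.$$

All points of this $\ell^1$ ball have coordinates at least $a/(24\Lambda)$, where $\rho\le Ck/a$. For fixed $(\xi,z)$, the expected number of such $m$-tuples of jumps is therefore at most

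$$(Ck/a)^m\,\frac{(4\Lambda\delta a)^m}{m!}\le(C\delta)^m,$$

with $C$ independent of $\delta$. A union bound yields

$$Q\{\operatorname{dist}(w,A)<\delta a\}\le c_3/4+(2+\Lambda m/\delta)\,e^{Ck}(C\delta)^m.$$

Since $m\asymp k$, the last term tends to zero for a small fixed $\delta$. The claim follows from (3). □

**Lemma 2.** *In Propositions 1–3, $P'$ can be chosen with a.s. finitely many atoms.*

*Proof.* Suppose $w'\in\nabla$ has infinitely many positive entries. Select one entry for each of its $n$ largest distinct values. The map from these entries to their first $n$ power sums has a nonsingular Jacobian, by the Vandermonde formula.

By the inverse function theorem, for all large $j$ we can delete the entries beyond the $j$-th and restore the first $n$ power sums by perturbing the selected entries. The total $\ell^1$ change tends to zero as $j\to\infty$. Take the first $j$ for which this is possible with change at most $n^{-2}$. This defines a Borel map, since Newton's identities determine the new entries as the roots of a polynomial. The map preserves every element of $\mathcal P_n$ and changes $\mathcal W$ by at most $n^{-2}$. □

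## 4 From partition probabilities to processes

Throughout this section, $P'$ is any proper species sampling process with $\delta_n(P')\le6^{-n}$. We show that suitably blurred versions of the first size-biased weights have almost the same law under $P$ and $P'$. We then recover the function $N_w$ from these blurred weights. For functions, $\|\cdot\|$ is the supremum norm.

**Lemma 3.** *For $F\in\mathcal P_n$, we have $|\mathbb EF(w)-\mathbb EF(w')|\le(e/3)^n\|F\|$.*

*Proof.* Write $F^h(y)=\sum H(i_1,\dots,i_n)y_{i_1}\cdots y_{i_n}$ with $H$ symmetric. The coefficient $H$ depends only on the partition given by the ties among its arguments. If $e_i$ are the unit vectors, polarization gives

$$n!\,H(i_1,\dots,i_n)=\sum_{S\subset\{1,\dots,n\}}(-1)^{n-|S|}F^h\Big(\sum_{l\in S}e_{i_l}\Big).$$

Hence $\|H\|\le2^nn^n\|F\|/n!\le(2e)^n\|F\|$. The difference of the expectations is at most $\|H\|\delta_n(P')$. □

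Fix a real even Schwartz function $g$ with $\int g^2=1$ and Fourier transform supported in $[-1/2,1/2]$. All variables denoted by $Z$, with or without indices, are independent with density $g^2$. They have moments of all orders.

**Lemma 4.** *Let $f$ be a bounded Borel function, and let $h_1,\dots,h_K>0$ satisfy $\sum h_j^{-2}\le d^2/4$ for an integer $d$. On $\{y_j\ge0,\ \sum y_j\le1\}$, the function*

$$y\mapsto\mathbb Ef\big(|\sqrt{y_1}+h_1Z_1|,\dots,|\sqrt{y_K}+h_KZ_K|\big)$$

*is within $(e/4)^d\|f\|$ of a polynomial of degree at most $d$.*

*Proof.* By Plancherel's theorem, $\int|g(t+is)|^2dt\le e^{|s|}$. Therefore

$$H(z)=\int f(|t_1|,\dots,|t_K|)\prod_jh_j^{-1}g\big((t_j-z_j)/h_j\big)^2\,dt$$

is entire, even in each variable, and bounded by $\|f\|\exp(\sum|\operatorname{Im}z_j|/h_j)$.

Let $v$ be real with Euclidean norm at most one. By the Cauchy–Schwarz inequality, $|H(\zeta v)|\le e^d\|f\|$ for complex $|\zeta|=2$. Thus the homogeneous Taylor term of degree $i$ is at most $2^{-i}e^d\|f\|$ at $v$. The terms of degree above $2d$ sum to at most $(e/4)^d\|f\|$. The others form a polynomial of degree at most $d$ in the $v_j^2$. □

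We now choose how many weights to observe, and how much to blur them. Since $(2-\sigma)(1+3\sigma)-2(1+\sigma)=3\sigma(1-\sigma)>0$, we can fix

$$0<\alpha<\alpha'<\frac2{1+\sigma},\qquad\alpha\Big(1-\frac\sigma2\Big)>\frac2{1+3\sigma}.\tag{9}$$

Put $b=(1+3\sigma)/2$, $a_*=n^{-1/b}$, $x_0=n^{-\alpha}$ and, from now on, $K=\lceil n^{\sigma\alpha'}\rceil\le n$. Fix $\eta\in(0,1/2)$ such that $\alpha'(1+\sigma)/2+2\eta<1$. If $\sigma\ne1/3$, also require $\sigma\eta<\min\{|b-1|,2-b\}$. For $t\ge1$, define

$$h(t)=\frac{C_0\sqrt t\,\ell(t)}n,\qquad
\ell(t)=\begin{cases}t^\eta,&\sigma<1/3,\\ \sqrt{\log n},&\sigma=1/3,\\ \max\{ta_*^\sigma,(ta_*^\sigma)^{-1}\}^\eta,&\sigma>1/3,\end{cases}$$

and write $h_j=h(j)$. In each case $\sum_{j\le K}1/(j\ell(j)^2)$ is bounded. So we can choose the constant $C_0$ such that $\sum_{j\le K}h_j^{-2}\le\lfloor n/4\rfloor^2/4$. Moreover,

$$h(s)\le h(t)\max\{1,s/t\},\qquad\max_{1\le t\le K}h(t)\lesssim n^{-\eta}\sqrt{x_0}.\tag{10}$$

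Let $(\tilde w_j)$ be a size-biased ordering of $w$, and put $R_j=1-\sum_{i\le j}\tilde w_i$. The blurred weights are

$$Y=\big(|\sqrt{\tilde w_j}+h_jZ_{j,1}|\big)_{j\le K}.$$

Define $Y'$ in the same way from $w'$, padding with zeros if its atoms run out.

**Lemma 5.** *For bounded Borel $f$ and $F\in\mathcal P_{\lfloor n/2\rfloor}$, the difference $\mathbb E[f(Y)F(w)]-\mathbb E[f(Y')F(w')]$ is a negligible multiple of $\|f\|\|F\|$. In particular, the laws of $Y$ and $Y'$ are at negligible total variation distance.*

*Proof.* Put $t_0=n^{-\alpha'(1-\sigma)-\eta}$. By (4), (5) and Markov's inequality with $\theta>s$, we have $\mathbb P(R_K<t_0)\lesssim n^{-s\eta}$ under $Q$ for every $s>0$.

Let $\chi=1-\Phi_D^L$, with $D=\lceil2/\sqrt{t_0}\rceil$ and $L=\lceil\log^2n\rceil$. Then $\chi(0)=0$, $0\le\chi\le1$, and $\chi\ge1-4^{-L}$ on $[t_0,1]$. Hence $\Omega=\prod_{j\le K}\chi(R_{j-1})$ lies in $[0,1]$, and $\mathbb E(1-\Omega)$ is negligible under $Q$.

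For any $w\in\nabla$,

$$\mathbb E[f(Y)\Omega\mid w]=\sum_{i_1,\dots,i_K\text{ distinct}}\Big\{\prod_{j\le K}w_{i_j}\frac{\chi(r_{j-1})}{r_{j-1}}\Big\}\,\mathbb Ef\Big(\big(|\sqrt{w_{i_j}}+h_jZ_j|\big)_{j\le K}\Big),$$

where $r_j=1-w_{i_1}-\dots-w_{i_j}$ and the last expectation is over the $Z_j$. Since $\chi(t)/t$ is a polynomial, so are the expressions in braces. They are nonnegative and sum to at most one. Their degree is at most

$$KDL\lesssim n^{\alpha'(1+\sigma)/2+\eta/2}\log^2n=o(n).$$

By Lemma 4 with $d=\lfloor n/4\rfloor$, the conditional expectation is within $(e/4)^d\|f\|$ of an element of $\mathcal P_{\lfloor n/2\rfloor}$.

Lemma 3 now proves the assertion with the factors $\Omega$ and $\Omega'$ inserted. Taking $f=F=1$ shows that $\mathbb E(1-\Omega')$ is negligible too. Both factors can therefore be removed. □

The next two lemmas are proved in the Appendix. All expectations in them refer to the NGG process. Put $\beta(x)=n^{-1}x^{-\sigma-1/2}$.

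**Lemma 6.** *For $x\in[n^{-2},1]$, there are functions $L_x,E_x$ on $\nabla$, bounded by $Cn^2$ and at negligible uniform distance from $\mathcal P_{\lfloor n/4\rfloor}$, such that*

$$|N_w(x)-L_x(w)|\le E_x(w)\quad\text{on }\nabla,\qquad\mathbb EE_x(w)^2\lesssim\beta(x)+\beta(x)^2.$$

**Lemma 7.** *For $x\in[n^{-2},1]$, there is an integer-valued estimator $\hat N_x(Y)$, bounded by a fixed power of $n$, with*

$$\mathbb E\big(\hat N_x(Y)-N_w(x)\big)^2\lesssim v(x):=\begin{cases}x^{-\sigma-1/2}h(x^{-\sigma}),&x\ge x_0,\\ x_0^\sigma x^{-2\sigma},&x<x_0.\end{cases}$$

*It is a Borel function of $x$, $Y$ and independent auxiliary variables.*

We can now state the main result.

**Proposition 4.** *Let $P$ be the NGG process of Section 2, with $0<\sigma<1$, and let $\gamma$ be as in (1). There are constants $c,C>0$, depending only on $(\sigma,\kappa)$, such that the following holds for all large $n$.*

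1. *Every proper species sampling process $P'$ with base measure $P_0$ and $\delta_n(P')\le6^{-n}$ satisfies $\mathcal W(P,P')\le Cn^{-\gamma}$ if $\sigma\ne1/3$, and $\mathcal W(P,P')\le C(\log n)^{3/2}/n$ if $\sigma=1/3$.*
2. *There is such a process, with a.s. finitely many atoms and $\delta_n(P')=0$, for which $\mathcal W(P,P')\ge cn^{-\gamma}$.*

*Proof.* Point 2 follows from Propositions 1–3 and Lemma 2.

For point 1, we first transfer the risk of $\hat N_x$ from $P$ to $P'$. By Lemma 6,

$$\mathbb E\big(\hat N_x(Y')-N_{w'}(x)\big)^2\le2\,\mathbb E\big(\hat N_x(Y')-L_x(w')\big)^2+2\,\mathbb EE_x(w')^2.$$

Expand the square on the right and condition on the auxiliary variables. Lemma 5 lets us remove all the primes there, with negligible error. Lemmas 6 and 7 then bound the right side by $C(v+\beta+\beta^2)$. The negligible error is absorbed because $\beta\ge1/n$.

An integer-valued variable $X$ satisfies $\mathbb E|X|\le\Xi(\mathbb EX^2)$, where $\Xi(t)=\min\{t,\sqrt t\}$ is increasing and subadditive. Hence, for $x\ge n^{-2}$,

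$$\mathbb E|\hat N_x(Y)-N_w(x)|+\mathbb E|\hat N_x(Y')-N_{w'}(x)|\lesssim\Xi(v(x))+\beta(x).$$

For the remaining values of $x$, (7) gives

$$\int_0^{n^{-2}}N_w(x)\,dx=\sum_j\min\{w_j,n^{-2}\}\asymp n^{-2}\sum_j\{1-\Phi_n(w_j)\}.$$

The mean is $O(n^{-2(1-\sigma)})$ under $Q$, by (4) and (6). By Lemma 3, the same holds under $Q'$.

Couple $Y$ and $Y'$ so that they differ with negligible probability. Draw $w$ and $w'$ from their conditional laws, and use common auxiliary variables. Then (2) yields

$$\mathcal W(P,P')\lesssim n^{-2(1-\sigma)}+\int_{n^{-2}}^1\beta(x)\,dx+\int_{n^{-2}}^{x_0}\sqrt{v(x)}\,dx+\int_{x_0}^1\Xi(v(x))\,dx.$$

The first integral is of order $1/n$, $(\log n)/n$ or $n^{-2(1-\sigma)}$, according as $\sigma$ is below, at or above $1/2$. In each case it is $O(n^{-\gamma})$. The second is $O(x_0^{1-\sigma/2})$, which is $O(n^{-\gamma})$ by (9).

In the third integral, $v(x)=C_0n^{-1}x^{-b}\ell(x^{-\sigma})$. If $\sigma<1/3$, then $b+\sigma\eta<1$ and the integral is $O(1/n)$. If $\sigma=1/3$, then $b=1$ and it is $O((\log n)^{3/2}/n)$. If $\sigma>1/3$, then $b-\sigma\eta>1$ and $b+\sigma\eta<2$, so it is at most

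$$C\int_0^{a_*}(a_*/x)^{(b+\sigma\eta)/2}\,dx+C\int_{a_*}^\infty(a_*/x)^{b-\sigma\eta}\,dx\lesssim a_*=n^{-2/(1+3\sigma)}.\qquad\square$$

## 5 Conclusions

Proposition 4 gives the optimal exponent for passing from the NGG eppf at sample size $n$ to the NGG process. It applies to any family of proper species sampling processes with base measure $P_0$ whose eppfs converge pointwise to the NGG eppf. In particular, it applies to the $\varepsilon$-NGG process once $\varepsilon$ is small enough in terms of $n$. Point 2 shows that no argument using only samples of size $n$ can give a larger exponent, even for finite dimensional priors whose eppf is exact.

Mixing with a kernel contracts the total variation norm. The upper bound therefore also holds for the coupled $L^1$ distance between the two random mixture densities, for every kernel. The lower bounds concern the mixing measures, and we do not claim them for densities. They also do not restrict arguments that use a particular construction, such as a direct coupling of the jumps.

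We have not determined the power of the logarithm at $\sigma=1/3$. The Dirichlet process and the untilted stable process are outside our assumptions.

## APPENDIX: DETAILS ON THE COUNTING FUNCTION

*Proof of Lemma 6.* Put $d=\lfloor n/16\rfloor$ and $\chi=1-\Phi_d^2$. By (7), $\chi(y)\asymp\min\{1,n^2y\}$, so $\sum_j\chi(w_j)\lesssim n^2$. Define

$$H(y)=\mathbb P\big(|\sqrt y+2Z/d|>\sqrt x\big),\qquad B(y)=\big(1+n|\sqrt y-\sqrt x|\big)^{-4},$$

and $\tilde B(y)=\mathbb EB((\sqrt y+2Z/d)^2)$. A shift of $\sqrt y$ by at most $t$ changes $B$ by a factor at most $(1+nt)^4$. Hence $\tilde B\asymp B$.

Markov's inequality gives $|H(y)-\mathbb I(y>x)|\lesssim B(y)$. For $y>x\ge n^{-2}$, we have $\chi(y)\ge c$ and $1-\chi(y)\lesssim(1+n\sqrt y)^{-4}\le B(y)$. Thus

$$|\chi(y)H(y)-\mathbb I(y>x)|\le C\chi(y)\tilde B(y),\qquad0\le y\le1.$$

Take $L_x=\sum_j\chi(w_j)H(w_j)$ and $E_x=C\sum_j\chi(w_j)\tilde B(w_j)$. Lemma 4 in one variable approximates $H$ and $\tilde B$ by polynomials of degree $d$, with exponentially small error. Since $\chi(0)=0$ and $3d\le n/4$, this gives the required approximations of $L_x$ and $E_x$.

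By (4) and (6), $\mathbb EE_x^2\lesssim I+I^2$, where $I=\int_0^1\chi(y)B(y)y^{-1-\sigma}dy$. With $t_x=n\sqrt x\ge1$,

$$I\lesssim n^{2\sigma}\int_0^\infty\frac{\min\{1,t^2\}\,t^{-1-2\sigma}}{(1+|t-t_x|)^4}\,dt\lesssim n^{2\sigma}t_x^{-1-2\sigma}=\beta(x),$$

as one sees by splitting the integral at $t_x/2$. □

*Proof of Lemma 7.* Fix an integer $m\ge2/\eta$. By (4), it suffices to work under $\mathrm{PD}(\sigma,\theta)$ with $\theta=2m$.

**1. The estimator for $x\ge x_0$.** Put $u=\sqrt x$ and $X_j=\sqrt{\tilde w_j}$. Using auxiliary variables $Z_{j,2},\dots,Z_{j,m}$, define

$$\hat N_x=\sum_{j\le K}\sum_{l=1}^m(-1)^{l-1}\binom ml\,\mathbb I\Big(Y_j+h_j\sum_{i=2}^lZ_{j,i}>u\Big).$$

Let $G_j=\{\max_{i\le m}h_j|Z_{j,i}|\le u/(2m)\}$, and set

$$D_j=\mathbb I_{G_j}\sum_{l=0}^m(-1)^l\binom ml\,\mathbb I\Big(X_j+h_j\sum_{i=1}^lZ_{j,i}>u\Big).$$

On $G_j$, the absolute value in $Y_j$ does not affect the indicators: if $X_j+h_jZ_{j,1}<0$, both versions vanish. Thus $N_w(x)-\hat N_x=\sum_{j\le K}D_j$, provided that every $G_j$ occurs and $\tilde w_j\le x_0$ for all $j>K$.

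The first condition fails with negligible probability, by (10). By (5), the second fails with probability at most $C_sKn^{-s(\alpha'-\alpha)}$ for every $s>\sigma$, which is also negligible. All the counts are $O(n^2)$, and $v(x)\ge c/n$. It therefore suffices to show that $\mathbb E(\sum D_j)^2\lesssim v(x)$.

**2. Conditional densities.** Let $\mathcal F_j$ be generated by the $V_i$ and $Z_{i,l}$ with $i\le j$. Put $\theta_j=\theta+j\sigma$, $\lambda_j=\theta_j/R_{j-1}$ and $\Psi_j(t)=\mathbb P(X_j>t\mid\mathcal F_{j-1})$. For $t>0$ and $z=\lambda_jt^2$,

$$-\Psi_j'(t)=\frac2t\,\frac{\theta_j^{\sigma-1}}{\mathrm B(1-\sigma,\theta_j)}\,z^{1-\sigma}(1-z/\theta_j)_+^{\theta_j-1}.$$

The ratio containing the beta function is bounded in $j$. Since $\theta_j\ge2m$, the last factor and its first $m-1$ derivatives in $z$ are bounded in absolute value by $e^{-z/2}$. Therefore

$$|\Psi_j^{(i)}(t)|\lesssim t^{-i}e^{-\lambda_jt^2/4},\qquad1\le i\le m.\tag{11}$$

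**3. Bias and variance.** The event $G_j$ is symmetric in $Z_{j,1},\dots,Z_{j,m}$, so

$$\mathbb E[D_j\mid\mathcal F_{j-1}]=\mathbb E\Big[\mathbb I_{G_j}\sum_{S\subset\{1,\dots,m\}}(-1)^{|S|}\,\Psi_j\Big(u-h_j\sum_{i\in S}Z_{j,i}\Big)\,\Big|\,\mathcal F_{j-1}\Big].$$

On $G_j$, the inner sum is an $m$-fold difference with all arguments in $[u/2,3u/2]$. By (10) and (11), the conditional mean is at most $C(h_j/u)^m\lesssim n^{-2}$ in absolute value.

The coefficients in $D_j$ sum to zero. Hence $D_j=0$ unless $G_j$ occurs and $|X_j-u|\le h_j\sum_i|Z_{j,i}|$. By (5), $\mathbb E\lambda_j^{-3\sigma}\lesssim j^{-3}$. Using (11) with $i=1$, we obtain

$$\mathbb ED_j^2\lesssim\frac{h_j}u\,\mathbb Ee^{-\lambda_jx/16}\lesssim\frac{h_j}u\min\{1,(jx^\sigma)^{-3}\}.$$

Orthogonality of martingale differences and the first bound in (10), with $t=x^{-\sigma}$, now give

$$\mathbb E\Big(\sum_{j\le K}D_j\Big)^2\lesssim K^2n^{-4}+\sum_{j\le K}\mathbb ED_j^2\lesssim x^{-\sigma-1/2}h(x^{-\sigma}).$$

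**4. The estimator for $x<x_0$.** Let $\hat N_x$ be the nearest integer to $(x_0/x)^\sigma\hat N_{x_0}$, rounding ties upwards. Put $G(y)=x^\sigma\mathbb I(y>x)-x_0^\sigma\mathbb I(y>x_0)$. Rounding at most doubles the distance to an integer, so

$$|\hat N_x-N_w(x)|\le2(x_0/x)^\sigma|\hat N_{x_0}-N_w(x_0)|+2x^{-\sigma}\Big|\sum_jG(w_j)\Big|.$$

By (10), $v(x_0)\lesssim x_0^{-\sigma}$. It remains to prove that $\mathbb E(\sum_jG(w_j))^2\lesssim x_0^\sigma$.

By (6), the diagonal terms contribute at most $C\int G(y)^2y^{-1-\sigma}dy\lesssim x_0^\sigma$. The other terms contribute a constant times $\iint H(y+z)\,\mu(dy)\mu(dz)$, where $H(t)=(1-t)_+^{\theta+2\sigma-1}$ and $\mu(dy)=G(y)y^{-1-\sigma}dy$ on $(0,\infty)$.

The signed measure $\mu$ has total mass zero. We may therefore replace $H(y+z)$ by $H(y+z)-H(y)-H(z)+1$, which is $O(\min\{y,1\}\min\{z,1\})$. Since $\int\min\{y,1\}\,|\mu|(dy)\lesssim x_0^\sigma$, these terms contribute $O(x_0^{2\sigma})$. □
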